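# Hereditary Discrepancy Determines the Smallest Total-Cost Constraints in Contextual Bandits with Knapsacks, with Application to Subgroup Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with knapsacks [CBwK] with signed costs and an arbitrary, possibly infinite, family of constraints. Existing guarantees need total-cost constraints of order at least $\sqrt T$, where $T$ is the number of rounds. We consider costs whose direction is known before acting, while their magnitudes, the rewards, and the context distribution are unknown. Equalized spending between groups is the main example. We show that the problem is governed by the hereditary discrepancy $\mathrm{disc}_k$ of the set of directions. Up to logarithmic factors, the smallest constraint violation compatible with a regret $\varepsilon T$ is $\max_{k\le T}\mathrm{disc}_k\min\{1/\varepsilon,\sqrt{T/k}\}$. We deduce the minimax regret under hard constraints $TB$; it is sublinear exactly when $TB$ exceeds $\mathrm{disc}_T$, up to logarithmic factors. With $d$ constraints, it is of order $\min\{T,\ \sqrt T/B,\ d^{1/4}\sqrt{T/B}\}$. For fairness across all halfspaces of $\mathbb R^q$, the optimal total unfairness at regret $R\ge\sqrt T$ is of order $\sqrt T\,(\sqrt T/R)^{1/q}$. The strategy solves one linear program per round, and the lower bounds hold even for actions chosen in hindsight.

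## 1. Setting, related literature, and main contributions

We consider CBwK with a finite action set $\mathcal A$ and contexts drawn independently from an unknown distribution $\nu$ on an arbitrary set $\mathcal X$. Constraints are indexed by a finite or countable set $J$. Inequalities between vectors are componentwise, $\|\cdot\|$ is the supremum norm, and $\mathbf 1=(1,1,\dots)$.

The cost of round $t$ is $\mathbf c_t=s_t\,\mathbf v(x_t,a_t)$. The *direction* $\mathbf v(x,a)$ is known and belongs to a *dictionary* $\mathcal V\subseteq[-1,1]^J$, normalized so that $\sup_{\mathbf v\in\mathcal V}\|\mathbf v\|=1$. The *magnitude* $s_t\in[0,1]$ is random, with unknown mean. Arbitrary known signed costs are the case $s_t\equiv1$. Box A gives the protocol.

> **Box A: CBwK with known cost directions**
>
> **Known:** horizon $T$; average constraints $\mathbf B\in[0,1]^J$; directions $\mathbf v:\mathcal X\times\mathcal A\to\mathcal V$.
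>
> **Unknown:** context distribution $\nu$; mean functions $r,s:\mathcal X\times\mathcal A\to[0,1]$.
>
> **For rounds** $t=1,\dots,T$:
> 1. The learner sees $x_t\sim\nu$ and picks $a_t\in\mathcal A$.
> 2. A pair $(r_t,s_t)\in[0,1]^2$ is drawn from a law depending only on $(x_t,a_t)$, with means $r(x_t,a_t)$ and $s(x_t,a_t)$. It is revealed.
> 3. The learner gains $r_t$ and suffers $\mathbf c_t=s_t\mathbf v(x_t,a_t)$.
>
> **Goal:** maximize $\sum_t r_t$ while controlling the *overshoot* $O_T=\sup_{j\in J}\big(\sum_t c_{t,j}-TB_j\big)$. *Hard* constraints mean $O_T\le0$.

**Overview of the literature.** Chzhen, Giraud, Li and Stoltz (2023) used CBwK to equalize spending between groups, which calls for signed costs and for total-cost constraints $T\mathbf B$ as small as possible. They reduced the admissible order from $T^{3/4}$ to $\sqrt T$, and regarded $\sqrt T$ as the limit set by central-limit fluctuations. This paper finds the actual limit, and the regret needed to approach it, for every family of constraints.

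The answer is stated through the hereditary discrepancy of the dictionary,
$$\mathrm{disc}_k=\sup_{n\le k}\ \sup_{\mathbf v_1,\dots,\mathbf v_n\in\mathcal V}\ \min_{\sigma\in\{\pm1\}^n}\Big\|\sum_{i\le n}\sigma_i\mathbf v_i\Big\|,$$
and two derived quantities:
$$\Delta_T(\varepsilon)=\max_{1\le k\le T}\ \mathrm{disc}_k\,\min\Big\{\frac1\varepsilon,\sqrt{\frac Tk}\Big\},\qquad N_T(B)=\max_{1\le k\le T}\ \min\Big\{\frac{\mathrm{disc}_k}{B},\frac{\mathrm{disc}_k^2}{kB^2}\Big\}.\tag{1}$$
When $\mathrm{disc}_k/\sqrt k$ is nonincreasing and $\varepsilon\ge T^{-1/2}$, the first is of order $\mathrm{disc}_{\lceil\varepsilon^2T\rceil}/\varepsilon$.

**Overview of the main contributions.**

1. A new strategy has regret $\widetilde O(\varepsilon T)$ and overshoot $\widetilde O(\Delta_T(\varepsilon))$ (Theorem 1). The bounds involve neither the number of constraints, nor a Slater margin, nor dual variables. Under hard constraints, the regret is $\widetilde O(\sqrt{TN_T(B)})$ (Corollary 1).
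2. Both results are optimal, up to logarithmic factors, for every symmetric convex dictionary containing $\mathbf 1$ (Theorem 2 and Corollary 3).
3. For every family of overlapping groups, $\Delta_T$ is the optimal trade-off between regret and unfairness, up to logarithmic factors (Corollary 2 and Theorem 3).

### 1.1 Detailed comparison with the literature

**Orders of magnitude for total-cost constraints.** With $B=\inf_jB_j$, the usual CBwK bounds are of order $\sqrt T/B$ in the worst case (Badanidiyuru et al., 2014; Agrawal and Devanur, 2016; Han et al., 2023; Chzhen et al., 2023; Guo and Liu, 2025). This is trivial for $TB\le\sqrt T$. For general signed constraints, the best worst-case guarantees known to us are $\widetilde O(\sqrt T)$ on both regret and overshoot (Slivkins et al., 2024; Guo et al., 2025; Ben Yahmed, 2026). This is so even when rewards and costs are seen before acting (Chiefari et al., 2026).

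These rates are what (1) gives if $\mathrm{disc}_k$ is replaced by $\sqrt k$, the discrepancy of random signs. Several of these works allow more general cost noise than Box A; see Limitation 1. Much smaller budgets are known to suffice for nonnegative costs, without contexts (Badanidiyuru et al., 2018) or with full information (Kesselheim et al., 2014).

**Online discrepancy.** It is known that online decisions can beat central-limit fluctuations. Dwivedi et al. (2019) reject an $\varepsilon$-fraction of uniform points and obtain discrepancy $\mathrm{polylog}(T)/\varepsilon$ for axis-parallel boxes. Theirs is the closest earlier result, and it agrees with (1). See also Bansal et al. (2021), Alweiss et al. (2021), and Smirnov and Vershynin (2025). These works involve no rewards. In CBwK, the policy whose fluctuations must be cancelled is itself unknown, and is learned from the same contexts under bandit feedback.

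**Borrowed tools.** Solving a program on past arrivals and using exchangeability is due to Kesselheim et al. (2014). Combining a backward and a forward martingale appears in Aden-Ali et al. (2023). Re-solving more often near the horizon is classical (Jasin and Kumar, 2012). Lemma 1 is in the spirit of zonoid approximation (Bourgain et al., 1989) and of offset Rademacher bounds (Liang et al., 2015). The link between discrepancy and shattering by convex hulls is used by Alon et al. (2021), and Dadush et al. (2018) give a related volumetric characterization of hereditary discrepancy.

### 1.2 Outline

Section 2 states the assumptions and the fairness example. Section 3 presents the strategy and its guarantees. Section 4 gives the lower bounds and the limitations. The longer proofs are in Appendices A–C.

## 2. Assumptions, and statement of the fairness example

A policy is a map $\pi:\mathcal X\to\mathcal P(\mathcal A)$; all maps are assumed measurable. With $X\sim\nu$, we write
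$$r(\pi)=\mathbb E\sum_a\pi_a(X)\,r(X,a),\qquad \mathbf c(\pi)=\mathbb E\sum_a\pi_a(X)\,s(X,a)\,\mathbf v(X,a).$$
The benchmark is $\mathrm{OPT}(\mathbf B)=\sup\{r(\pi):\mathbf c(\pi)\le\mathbf B\}$, and the regret is $R_T=T\,\mathrm{OPT}(\mathbf B)-\sum_tr_t$.

**Assumption 1.** There is a policy $\pi^0$ such that $\sum_a\pi^0_a(x)\,s(x,a)\,\mathbf v(x,a)=\mathbf 0$ for every $x$.

This holds if there is a *null action*, that is, an action whose direction is always $\mathbf 0$. The strategy need not know $\pi^0$. Mixing with $\pi^0$ gives
$$\mathrm{OPT}\big((1-\varepsilon)\mathbf B\big)\ge\mathrm{OPT}(\mathbf B)-\varepsilon\qquad\text{for }\varepsilon\in[0,1].\tag{2}$$

### 2.1 Motivating example: equalized spending across overlapping groups

The example comes from Chohlas-Wood et al. (2021), as formalized by Chzhen et al. (2023). Each context contains a sensitive profile $\mathrm{pr}(x)\in\mathcal Y$. A null action spends nothing, and any other action spends $s_t$. Total spending must stay below $TB_{\rm total}$.

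Let $\mathcal G$ be a countable family of subsets of $\mathcal Y$, containing $\mathcal Y$ and at least one nonempty proper subset. As in Chzhen et al. (2023), the proportions $p_g=\nu\{\mathrm{pr}(x)\in g\}$ are known. The *unfairness* is the largest gap between what a group receives and its share of the total:
$$U_T=\sup_{g\in\mathcal G}\Big|\sum_{t:\,a_t\ne a_{\rm null}}s_t\big(\mathbb 1\{\mathrm{pr}(x_t)\in g\}-p_g\big)\Big|.$$
That paper takes finitely many disjoint groups. We allow rich families, as advocated by Kearns et al. (2018), whose weighting of disparities by group size we follow.

This fits Box A, with direction $\big(1,\,(\pm(\mathbb 1\{\mathrm{pr}(x)\in g\}-p_g))_{g,\pm}\big)$ for non-null actions. Let $\mathrm{disc}_k^{\mathcal G}$ and $\Delta_T^{\mathcal G}$ refer to the dictionary
$$\mathcal V_{\mathcal G}=\big\{(\pm\mathbb 1\{y\in g\})_{g,\pm}:y\in\mathcal Y\big\}.$$
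Thus $\mathrm{disc}_k^{\mathcal G}$ is the usual combinatorial discrepancy of $\mathcal G$ on at most $k$ points. Since $\mathcal Y\in\mathcal G$, the directions of the example satisfy $\mathrm{disc}_k\le2\,\mathrm{disc}^{\mathcal G}_k$.

### 2.2 Estimation of rewards and magnitudes

Fix $\delta\in(0,1)$.

**Assumption 2.** Before each round $t$, functions $\bar r_t,\underline s_t,\bar s_t:\mathcal X\times\mathcal A\to[0,1]$ with $\underline s_t\le\bar s_t$ are computed from past data. This triple changes fewer than $S$ times. For every context distribution and strategy, with probability at least $1-\delta/2$, we have $r\le\bar r_t$ and $\underline s_t\le s\le\bar s_t$ for all $t$, and
$$\sum_t(\bar r_t-r)^2(x_t,a_t)\le\mathcal E,\qquad\sum_t\frac{(\bar s_t-\underline s_t)^2}{s}(x_t,a_t)\le\mathcal E\qquad(0/0=0).$$

If $r$ and $s$ are known, then $S=1$ and $\mathcal E=0$.

The linear and logistic models considered by Chzhen et al. (2023) have confidence widths $\alpha\|\varphi(x,a)\|_{V_t^{-1}}$. Here $\varphi$ is a bounded feature vector in $\mathbb R^p$, the matrix $V_t$ is the regularized design matrix, and $\alpha$ is polylogarithmic in $T/\delta$. Refresh the estimates only when $\det V_t$ doubles. Lemmas 11 and 12 of Abbasi-Yadkori et al. (2011) then give $S=O(p\ln T)$ and $\mathcal E=O(\alpha^2p\ln T/s_{\min})$, where $s_{\min}>0$ is a lower bound on the unknown mean magnitudes.

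We set $L=\ln(eT|\mathcal A|/\delta)$. The notation $\widetilde O$ hides powers of $L$, $S$ and $1+\mathcal E$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 3. A primal strategy that repays its own fluctuations

The strategy uses regimes whose lengths are roughly halved each time. In each round it plans an average cost $\mathbf m_t$ on a pool of recent contexts. The difference between realized and planned costs over a regime is a *debt*, which the next regime plans to repay.

> **Box B: Re-solving with debt repayment**
>
> **Inputs:** $T$; $\mathbf B$; tolerance $D>0$; the estimates and the number $S$ of Assumption 2.
>
> **Initialization:** $K=\lfloor\log_2T\rfloor+1$; $\;G=D/(3K)$; $\;b=G/(2S\ln(eT))$; $\;\tau_\ell=2^\ell G/T$; $\;\mathbf d_0=\mathbf 0$.
>
> **For regimes** $\ell=1,\dots,K$, of lengths $n_\ell=\lfloor T/2^{\ell-1}\rfloor-\lfloor T/2^\ell\rfloor$, **and each round** $t$ **of the regime:**
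> 1. Empty the pool if $t$ opens the regime or if the estimates have just changed. Add $t$ to the pool, call the result $P_t$, and observe $x_t$.
> 2. For the contexts $x$ in the pool, choose distributions $q(x)\in\mathcal P(\mathcal A)$ and numbers $y_a(x)\in[q_a(x)\underline s_t(x,a),\ q_a(x)\bar s_t(x,a)]$ that maximize
> $$\mathrm{val}_t=\frac1{|P_t|}\sum_{i\in P_t}\sum_aq_a(x_i)\,\bar r_t(x_i,a)$$
> subject to
> $$\mathbf m_t:=\frac1{|P_t|}\sum_{i\in P_t}\sum_ay_a(x_i)\,\mathbf v(x_i,a)\ \le\ \mathbf B-\frac{\mathbf d_{\ell-1}}{n_\ell}+\Big(\tau_\ell+\frac b{|P_t|}\Big)\mathbf 1.$$
> Drop this constraint if it is infeasible. Break ties without using the order of the pool.
> 3. Draw $a_t\sim q(x_t)$.
>
> **At the end of regime** $\ell$, set $\mathbf d_\ell=\sum_{t\text{ in regime }\ell}(\mathbf c_t-\mathbf m_t)$.

Step 2 is a linear program with at most $2|\mathcal A||P_t|$ variables. It needs no density estimate of $\nu$, which was the objection of Chzhen et al. (2023) to primal strategies.

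### 3.1 Fluctuations can be absorbed by small reweightings

Let $\Theta$ be the set of finitely supported $\theta\in\mathbb R^J$ with $\|\theta\|_1\le1$, and let $\Theta_+$ be its subset of probability vectors.

Vectors $\mathbf v_1,\dots,\mathbf v_k$ are *$\gamma$-shattered* if there are levels $u_i\in[-1,1]$ such that, for every $\sigma\in\{\pm1\}^k$, some $\theta\in\Theta_+$ satisfies $\sigma_i(\langle\theta,\mathbf v_i\rangle-u_i)\ge\gamma$ for all $i$. In that case, for all $z\in\mathbb R^k$,
$$\sup_{j\in J}\sum_iz_i(v_{i,j}-u_i)\ge\gamma\|z\|_1\qquad\text{and}\qquad\Big\|\sum_iz_i\mathbf v_i\Big\|\ge\gamma\|z\|_1.\tag{3}$$
For the first inequality, take $\sigma=\operatorname{sign}z$. For the second, add the first one at $z$ and at $-z$.

Put $\kappa_1=1$. For $k\ge2$, let $\kappa_k$ be the supremum of $k\gamma$ over the $\gamma\ge0$ for which $k$ vectors of $\mathcal V$ are $\gamma$-shattered. By (3), $\kappa_k\le\mathrm{disc}_k$. Hence, for $\varepsilon\in(0,1]$,
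$$1\le\Lambda_T(\varepsilon):=\max_{k\le T}\kappa_k\min\big\{1/\varepsilon,\sqrt{T/k}\big\}\le\Delta_T(\varepsilon).$$

For a finite measure $\alpha$ on a finite set $\mathcal Z\subseteq\mathcal V$, write $\alpha[\theta]=\int\langle\theta,\mathbf v\rangle_+\,d\alpha(\mathbf v)$. We write $\alpha\approx_{\varepsilon,\Gamma}\beta$ if, for all $\theta\in\Theta$,
$$(1-\varepsilon)\,\alpha[\theta]\le\beta[\theta]+\Gamma\qquad\text{and}\qquad(1-\varepsilon)\,\beta[\theta]\le\alpha[\theta]+\Gamma.$$
This holds whenever $|\alpha[\theta]-\beta[\theta]|\le\varepsilon\beta[\theta]+\Gamma$ for all $\theta$. Chaining two such relations adds both parameters. Summing relations that share the same $\varepsilon$ adds only the $\Gamma$'s. We denote by $\delta_{\mathbf v}$ the Dirac mass at $\mathbf v$.

**Lemma 1.** *Let $\mathcal Z\subseteq\mathcal V$ be finite, let $n\le T$, and let $\varepsilon,\delta'\in(0,1)$. Let $(w_t,\mathbf v_t)_{t\le n}$ be an adapted sequence in $[0,1]\times\mathcal Z$, with conditional expectations $\mathbb E_{t-1}$. With probability at least $1-\delta'$,*
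$$\sum_tw_t\delta_{\mathbf v_t}\approx_{\varepsilon,\Gamma}\sum_t\mathbb E_{t-1}[w_t\delta_{\mathbf v_t}],\qquad\text{where}\quad\Gamma=C\ln^3\!\big(eT|\mathcal Z|/\delta'\big)\,\Lambda_T(\varepsilon).$$

**Lemma 2.** *If $\alpha\approx_{\varepsilon,\Gamma}\beta$ with $\varepsilon\le1/2$, there is $h:\mathcal Z\to[-2\varepsilon,2\varepsilon]$ such that*
$$\Big\|\int\mathbf v\,d\alpha-\int(1+h(\mathbf v))\,\mathbf v\,d\beta\Big\|\le3\Gamma.$$

A fluctuation may have norm $\sqrt T$. The two lemmas say that, up to a remainder of order $\Gamma$, it equals the effect of changing the probabilities of the actions by relative amounts of order $\varepsilon$.

### 3.2 Main guarantee

Let $A=C_0SL^2(L^3+\mathcal E)$, where $C_0$ is a large enough universal constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in[T^{-1/2},1]$ satisfy $A\,\Delta_T(\varepsilon)\le D$. With probability at least $1-\delta$, the Box B strategy ensures*
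$$\sum_{t\le T}\mathbf c_t\le T\mathbf B+D\,\mathbf 1\qquad\text{and}\qquad R_T\le C\Big(\varepsilon T+\sqrt{(SL+\mathcal E)\,T}\Big).$$

The strategy uses neither $\varepsilon$ nor the discrepancy function. It therefore attains the best $\varepsilon$ allowed by its tolerance $D$.

*Proof sketch.* The debts telescope and the last regime has one round. So it suffices to show that all programs are feasible, with nearly optimal values.

Read backward in time, each context is a uniform element of its pool. Lemma 1 then compares the planned costs with the costs of the actions played. Read forward, it compares the latter with the mean cost of the average policy $\bar\pi$ of the regime. By Lemma 2, a slight thinning of $\bar\pi$ can shift its mean cost by any bounded multiple of the per-round debt.

This policy still repays the previous debt, a second time. We cancel that effect by mixing it with a policy that moves in the opposite direction, which exists by induction. Appendix B gives the full proof.

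### 3.3 Consequences, and discussion of the bounds

**Corollary 1 (hard constraints).** *Let Assumptions 1 and 2 hold, let $\mathbf B\ge B\mathbf 1$ with $B>0$, and suppose that $\varepsilon:=A\sqrt{N_T(B)/T}\le1$. Run Box B with constraints $(1-\varepsilon)\mathbf B$ and tolerance $D=\varepsilon TB$. With probability at least $1-\delta$,*
$$\sum_{t\le T}\mathbf c_t\le T\mathbf B\qquad\text{and}\qquad R_T\le CA\sqrt{T\,N_T(B)}.$$

*Proof.* Write $N=N_T(B)$. The term $k=1$ gives $N\ge1$, so $\varepsilon\ge T^{-1/2}$. Each $k\le T$ satisfies $\mathrm{disc}_k\le BN$ or $\mathrm{disc}_k\le B\sqrt{kN}$. Hence
$$\Delta_T(\varepsilon)\le\max\{BN/\varepsilon,\ B\sqrt{NT}\}=B\sqrt{NT}=D/A.$$
Apply Theorem 1 and (2). ∎

If $\varepsilon>1$ and there is a null action, always playing it gives the same conclusion.

**Corollary 2 (fairness).** *In the example of Section 2.1, let Assumption 2 hold, let $\varepsilon\in[T^{-1/2},1]$, and suppose that $D:=2A\,\Delta^{\mathcal G}_T(\varepsilon)\le TB_{\rm total}$. Run Box B with tolerance $D$ and constraints $(B_{\rm total}-D/T,\mathbf 0)$. With probability at least $1-\delta$, the budget $TB_{\rm total}$ is respected and $U_T\le D$. On the same event, the regret against the best exactly fair policy, whose value is $\mathrm{OPT}((B_{\rm total},\mathbf 0))$, is at most $\widetilde O(\varepsilon T)+D/B_{\rm total}$.*

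*Proof.* Apply Theorem 1 with $\mathrm{disc}_k\le2\,\mathrm{disc}_k^{\mathcal G}$, and then (2) with the fraction $D/(TB_{\rm total})$. ∎

Classical discrepancy estimates (Spencer, 1985; Alexander, 1990; Matoušek, 1995, 1999) give the following orders, for $\varepsilon\ge T^{-1/2}$. We omit logarithms and constants depending on $q$. The last column is to be capped at $T$.

| Constraints | $\mathrm{disc}_k$ | Overshoot at regret $\varepsilon T$ | Regret under hard constraints |
|---|---|---|---|
| $\mathcal V=[-1,1]^d$ | $\sqrt{\min\{k,d\}}$ | $\min\{\sqrt d/\varepsilon,\sqrt T\}$ | $\min\{d^{1/4}\sqrt{T/B},\ \sqrt T/B\}$ |
| All axis-parallel boxes of $\mathbb R^q$ | $1$ | $1/\varepsilon$ | $\sqrt{T/B}$ |
| All halfspaces of $\mathbb R^q$ | $k^{\frac12-\frac1{2q}}$ | $T^{\frac12-\frac1{2q}}\,\varepsilon^{-1/q}$ | $\sqrt T\,B^{-q/(q+1)}$ |

Rational parameters make the last two families countable. The last row is also an upper bound for every family of VC dimension $q\ge2$. So every VC family admits unfairness polynomially smaller than $\sqrt T$ together with sublinear regret. For all halfplanes, for instance, regret $T^{3/4}$ allows unfairness $T^{3/8}$.

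## 4. Optimality of the bounds, and limitations

The hard instances have two actions: a null action with reward $0$, and an action *serve* with reward $1$. Costs are deterministic given the context, and the learner may know the whole instance. Both assumptions hold, with $S=1$ and $\mathcal E=0$.

**Theorem 2.** *Let $\mathcal V$ be convex and symmetric, with $\mathbf 1\in\mathcal V$. Let $\mathbf B=B\mathbf 1$ with $B\in[0,1/2]$, and let $\varepsilon\in(0,1]$. There is an instance with directions in $\mathcal V$ such that, with probability at least $1/256$ over the contexts, every sequence of actions satisfies*
$$R_T>\frac{\varepsilon T}{32}\qquad\text{or}\qquad O_T\ge\frac{c_0\,\Delta_T(\varepsilon)}{\ln^4(eT)}-\frac{B\varepsilon T}{32},$$
*where $c_0\in(0,1]$ is universal.*

With $B=0$, this matches Theorem 1 at every $\varepsilon$. The next statement matches Corollary 1.

**Corollary 3 (minimax regret).** *Let $\mathcal V$ be as in Theorem 2 and let $B\in(0,1/2]$. On some instance, every strategy that meets the hard constraints $TB\mathbf 1$ with probability at least $1-1/512$ suffers, with probability at least $1/512$,*
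$$R_T\ge c\,\min\Big\{T,\ \frac{\sqrt{T\,N_T(B)}}{\ln^4(eT)}\Big\}.$$

*Proof.* Let $N=N_T(B)$ and $\varepsilon=\min\{1,\ c_0\sqrt{N/T}/\ln^4(eT)\}$. An index $k$ attaining $N$ has $\mathrm{disc}_k\ge BN$ and $\mathrm{disc}_k\ge B\sqrt{kN}$. As $\varepsilon\le\sqrt{N/T}$, we get $\Delta_T(\varepsilon)\ge B\sqrt{NT}$. The overshoot bound of Theorem 2 is therefore positive. ∎

**The smallest total-cost constraint.** Since $N_T(B)\le\mathrm{disc}_T/B$, a regret $\widetilde O\big(T\sqrt{\mathrm{disc}_T/(TB)}\big)$ is achievable. Conversely, if $TB\le\mathrm{disc}_T/\ln^8(eT)$, the term $k=T$ in (1) makes the lower bound linear in $T$. The threshold is thus $\mathrm{disc}_T$, up to logarithmic factors.

The trade-off is also optimal within the fairness example itself.

**Theorem 3.** *Let $\mathcal G$ be as in Section 2.1 and let $\varepsilon\in(0,1]$. There is a fairness instance with $B_{\rm total}=1$ for which the following holds with probability at least $1/256$. Every sequence of actions whose regret against the best exactly fair policy is at most $\varepsilon T/32$ has $U_T\ge c\,\Delta_T^{\mathcal G}(\varepsilon)/\ln^4(eT)$.*

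**Limitation 1: Directions must be known.** Some assumption of this kind is necessary. Suppose that there are two equally likely groups, independent of the context and revealed only after the action. Serving gives reward $1$ and cost $\pm(1,-1)$, with a random sign. The imbalance is then a simple random walk evaluated at the number of individuals served. By Donsker's theorem, this walk stays above $\sqrt T$ throughout $[T/2,T]$ with probability bounded away from zero, for large $T$. On that event, the regret exceeds $T/2$ or the imbalance exceeds $\sqrt T$. So $\sqrt T$ is a true barrier for general noisy costs.

**Limitation 2: Lower-order factors and intermediate times.** The powers of $L$ and the dependence on $S$ and $\mathcal E$ are not claimed to be optimal. Costs are controlled only at time $T$, as in the standard formulation of CBwK.

**Limitation 3: Scope of the lower bounds.** They are worst-case statements for each dictionary, and particular instances may be easier. Group dictionaries do not satisfy the hypothesis of Corollary 3. For the last two rows of the table, the overshoot column is thus optimal by Theorem 3, while the last column is proved only as an upper bound.

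## Appendix A. Proofs of Lemmas 1 and 2

We use the following covering bound (Alon et al., 1997; see Anthony and Bartlett, 1999, Theorem 12.8).

**Covering theorem.** *Let $\gamma\in(0,1]$ and $k\ge1$. Suppose that a class of $[-1,1]$-valued functions on $n$ points shatters no set of more than $k$ points at margin $\gamma/4$. Then it has a supremum-norm $\gamma$-net of log-cardinality at most $Ck\ln^2(2n/\gamma)$.*

### A.1 Proof of Lemma 1

Write $\Lambda=\Lambda_T(\varepsilon)$ and $L'=\ln(eT|\mathcal Z|/\delta')$. Both measures have mass at most $T$, so we may assume that $8\Lambda<T$.

**Step 1: Nets.** Let $8\Lambda/T<\gamma\le1$. Let $k(\gamma)$ be the largest size of a $\gamma/8$-shattered subset of $\mathcal Z$, or $1$ if that size is zero. Then
$$k(\gamma)<T\qquad\text{and}\qquad\gamma\,k(\gamma)\le8\,\kappa_{k(\gamma)}.\tag{4}$$
Indeed, $T$ shattered vectors would give $\kappa_T\ge T\gamma/8>\Lambda\ge\kappa_T$. The second inequality follows from the definition of $\kappa_k$.

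The covering theorem gives a $\gamma/2$-net on $\mathcal Z$ for the functions $\langle\theta,\cdot\rangle$ with $\theta\in\Theta_+$. Any $\theta\in\Theta$ equals $a\theta'-a'\theta''$ with $\theta',\theta''\in\Theta_+$, $a,a'\ge0$ and $a+a'\le1$. Approximate $\theta'$ and $\theta''$ in the net, and round $a$ and $a'$ to a grid of mesh $\gamma/4$. This shows that
$$\{\langle\theta,\cdot\rangle:\theta\in\Theta\}\text{ has a }\gamma\text{-net on }\mathcal Z\text{ of log-cardinality at most }C\,k(\gamma)\ln^2(eT|\mathcal Z|).\tag{5}$$

**Step 2: Chaining from below.** Let $\gamma_i=2^{-i}$ and $k_i=k(\gamma_i)$ for $0\le i\le I$, where $I$ is the last index with $\gamma_I>8\Lambda/T$. Then $I\le\log_2T$.

Fix $\theta\in\Theta$ and let $f=\langle\theta,\cdot\rangle_+$. Take a net element $g_i$ within $\gamma_i$ of $\langle\theta,\cdot\rangle$, and put $f_i=(g_i-2\gamma_i)_+$. Then
$$f-3\gamma_i\le f_i\le(f-\gamma_i)_+.$$
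In particular, $f_0=0$ and $0\le f-f_I\le48\Lambda/T$.

The increment $\phi_i=f_i-f_{i-1}$ satisfies $|\phi_i|\le6\gamma_i$, and it vanishes wherever $f\le\gamma_i$. Summing a geometric series gives, pointwise on $\mathcal Z$,
$$\sum_{i=1}^I|\phi_i|\le12f.\tag{6}$$
By (5) and $k_{i-1}\le k_i$, the function $\phi_i$ ranges over a deterministic family of log-cardinality at most $Ck_iL'^2$.

**Step 3: Two bounds for each increment.** For $\phi:\mathcal Z\to[-\beta,\beta]$, let
$$Z(\phi)=\sum_t\big(w_t\phi(\mathbf v_t)-\mathbb E_{t-1}[w_t\phi(\mathbf v_t)]\big).$$
For $\eta\in(0,1]$, set $Y_t=\pm\eta w_t\phi(\mathbf v_t)/\beta$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\sum_t(Y_t-\mathbb E_{t-1}Y_t-\mathbb E_{t-1}Y_t^2)$ is a supermartingale. So, with probability at least $1-2e^{-u}$,
$$|Z(\phi)|\le\eta\sum_t\mathbb E_{t-1}\big[w_t|\phi(\mathbf v_t)|\big]+\beta u/\eta.$$
With the same probability, the Hoeffding–Azuma inequality gives $|Z(\phi)|\le C\beta\sqrt{Tu}$.

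At scale $i$, take $\beta=6\gamma_i$, $\eta=\varepsilon/12$ and $u=Ck_iL'^2$. By a union bound, with probability at least $1-\delta'$, all increments at all scales satisfy
$$|Z(\phi_i)|\le\frac\varepsilon{12}\sum_t\mathbb E_{t-1}\big[w_t|\phi_i(\mathbf v_t)|\big]+CL'^2\,\gamma_ik_i\min\Big\{\frac1\varepsilon,\sqrt{\frac T{k_i}}\Big\}.$$
By (4), the last term is at most $CL'^2\Lambda$. Sum over $i$, use (6), and add $|Z(f-f_I)|\le48\Lambda$. For all $\theta\in\Theta$, we obtain
$$|Z(f)|\le\varepsilon\sum_t\mathbb E_{t-1}[w_tf(\mathbf v_t)]+CL'^3\Lambda.\qquad∎$$

### A.2 Proof of Lemma 2

We have $\alpha[\theta]\le(1+2\varepsilon)\beta[\theta]+2\Gamma$ and $\alpha[-\theta]\ge(1-\varepsilon)\beta[-\theta]-\Gamma$. Subtracting gives
$$\Big\langle\theta,\int\mathbf v\,d\alpha-\int\mathbf v\,d\beta\Big\rangle\le2\varepsilon\int|\langle\theta,\mathbf v\rangle|\,d\beta+3\Gamma.$$
Equivalently,
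$$\sup_{\theta\in\Theta}\ \min_{h\in[-2\varepsilon,2\varepsilon]^{\mathcal Z}}\Big\langle\theta,\int\mathbf v\,d\alpha-\int(1+h)\,\mathbf v\,d\beta\Big\rangle\le3\Gamma.$$
The expression is affine in each variable, $\Theta$ is convex, and $h$ ranges over a finite-dimensional compact convex set. The minimax theorem exchanges the supremum and the minimum. The supremum over $\Theta$ is the norm. ∎

## Appendix B. Proof of Theorem 1

We replace $\varepsilon$ by $\varepsilon/300$, so that $\varepsilon\le1/300$ from now on. Set
$$\Lambda=\Lambda_T(\varepsilon),\qquad\Gamma=C_1L^3\Lambda+\mathcal E/\varepsilon,\qquad\delta'=\delta/(40T^2),$$
with $C_1$ a large universal constant. The original value $\varepsilon_0=300\varepsilon$ satisfies $\Delta_T(\varepsilon_0)\ge1/\varepsilon_0$, by the term $k=1$ in (1). Hence $\Gamma\le C(L^3+\mathcal E)\Delta_T(\varepsilon_0)$. If $C_0$ is large enough, the hypothesis on $D$ gives
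$$b\ge450\,\Gamma,\qquad\text{and so}\qquad G/2\ge450\,S\Gamma.\tag{7}$$

Since $n_\ell=\big\lceil\lfloor T/2^{\ell-1}\rfloor/2\big\rceil$, we have
$$2^{-\ell-1}T\le n_\ell\le2^{1-\ell}T,\qquad n_\ell\le3n_{\ell+1}\ \ (\ell<K),\qquad n_K=1.\tag{8}$$
Each regime splits into at most $S$ maximal pools. Summing over the rounds of regime $\ell$,
$$\sum_t|P_t|^{-1}\le S\ln(eT),\qquad\sum_t|P_t|^{-1/2}\le2\sqrt{Sn_\ell}.\tag{9}$$

We will use at most $10T^2$ deviation events, each failing with probability at most $\delta'$. Together they cost $\delta/4$. Assumption 2 costs $\delta/2$, and the change of distribution in Step 1 costs $\delta/4$. Conclusions below hold on the intersection of all these events.

**Step 1: Reduction to a finite population.** Draw $M=\lceil2T^3/\delta\rceil$ independent contexts from $\nu$, and let $\hat\nu$ be their empirical distribution. Then draw $x_1,\dots,x_T$ from this population with replacement. No index is repeated, except with probability at most $T^2/(2M)\le\delta/4$. So the law of the whole run is within total variation $\delta/4$ of its true law. It suffices to analyze this run conditionally on the population.

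Let $\mathcal Z$ be the set of the at most $M|\mathcal A|$ directions occurring in the population. We have $\ln(eT|\mathcal Z|/\delta')\le CL$, so Lemma 1 applies with our $\Gamma$.

Write $\mathrm{OPT}$ for $\mathrm{OPT}(\mathbf B)$ under $\nu$. Fix a policy $\pi^\star$ that is feasible under $\nu$, with reward at least $\mathrm{OPT}-1/T$. Let $\xi$ be the norm of the difference between its mean costs under $\hat\nu$ and $\nu$. We claim that $\xi\le\Gamma/T$ with probability at least $1-\delta'$.

This is trivial if $9\Lambda>T$, since $\xi\le2$. Otherwise, apply (4) and (5) with $\gamma=9\Lambda/T$. The functions $x\mapsto\sum_a\pi^\star_a(x)s(x,a)v_j(x,a)$, for $j\in J$, then have a $\gamma$-net on the population of log-cardinality at most $CTL^2$. Symmetrization and the finite maximal inequality give $\mathbb E\xi\le2\gamma+C\sqrt{TL^2/M}$. The bounded-differences inequality adds $C\sqrt{L/M}$. As $M\ge T^3$, the claim follows.

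By Hoeffding's inequality, the reward of $\pi^\star$ under $\hat\nu$ is at least $\mathrm{OPT}-\rho_1$, where $\rho_1=C\sqrt{L/T}$.

From now on, $r(\pi)$ and $\mathbf c(\pi)$ are computed under $\hat\nu$. We define a measure on $\mathcal Z$ by
$$\mu_\pi=\mathbb E_{X\sim\hat\nu}\sum_a\pi_a(X)\,s(X,a)\,\delta_{\mathbf v(X,a)},\qquad\text{so that}\qquad\mathbf c(\pi)=\int\mathbf v\,d\mu_\pi.$$

**Step 2: The induction hypothesis.** Let
$$\rho_{\ell+1}=\rho_\ell+C_2\Big(\varepsilon+\sqrt{(SL+\mathcal E)/n_\ell}\Big),$$
with $C_2$ a large universal constant. We prove the following property, which is determined by the rounds before regime $\ell$.

> $(H_\ell)$ For every $\lambda\in[-2,2]$, there is a policy $\pi$ such that
> $$\mathbf c(\pi)\le\mathbf B+\lambda\,\frac{\mathbf d_{\ell-1}}{n_\ell}+\tau_\ell\mathbf 1\qquad\text{and}\qquad r(\pi)\ge\mathrm{OPT}-\rho_\ell.$$

The policy $\pi^\star$ gives $(H_1)$, since $\mathbf d_0=\mathbf 0$ and $\Gamma/T\le\tau_1$. In Steps 3–6 we assume $(H_\ell)$. There, sums over $t$ run over regime $\ell$ unless indicated otherwise, and $\mathbf v_t=\mathbf v(x_t,a_t)$.

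**Step 3: The programs are feasible and have large values.** Condition on the rounds before the regime, and take $\pi$ from $(H_\ell)$ with $\lambda=-(1+2\varepsilon)$. For the analysis only, draw independent actions $a'_i\sim\pi(x_i)$.

Apply Lemma 1 and Hoeffding's inequality to each deterministic interval $P$ of the regime. They give
$$\sum_{i\in P}s(x_i,a_i')\,\delta_{\mathbf v(x_i,a_i')}\approx_{\varepsilon,\Gamma}|P|\,\mu_\pi,\qquad\frac1{|P|}\sum_{i\in P}r(x_i,a'_i)\ge r(\pi)-C\sqrt{L/|P|}.$$
By the union bound, this holds for all intervals, and so for $P=P_t$. Lemma 2 provides numbers $|h_i|\le2\varepsilon$ such that
$$\sum_{i\in P_t}(1+h_i)\,s(x_i,a_i')\,\mathbf v(x_i,a_i')\le|P_t|\,\mathbf c(\pi)+3\Gamma\mathbf 1.$$

Assign to $i\in P_t$ the distribution that plays $a'_i$ with probability $(1+h_i)/(1+2\varepsilon)\in[1-4\varepsilon,1]$, and follows $\pi^0(x_i)$ otherwise. Average these distributions over equal contexts to define $q$. Take $y_a(x)=q_a(x)s(x,a)$, which is allowed since $\underline s_t\le s\le\bar s_t$.

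The policy $\pi^0$ contributes no cost. The planned cost is therefore at most
$$\frac{\mathbf c(\pi)+3\Gamma\mathbf 1/|P_t|}{1+2\varepsilon}\le\mathbf B-\frac{\mathbf d_{\ell-1}}{n_\ell}+\Big(\tau_\ell+\frac b{|P_t|}\Big)\mathbf 1,$$
where we used $\mathbf B\ge\mathbf 0$ and (7). So the program is feasible. As $\bar r_t\ge r\ge0$, its value is at least $r(\pi)-4\varepsilon-C\sqrt{L/|P_t|}$.

Summing over the regime and using (9), we get
$$\sum_t\mathbf m_t\le n_\ell\mathbf B-\mathbf d_{\ell-1}+\big(n_\ell\tau_\ell+G/2\big)\mathbf 1,\tag{10}$$
$$\sum_t\mathrm{val}_t\ge n_\ell(\mathrm{OPT}-\rho_\ell-4\varepsilon)-C\sqrt{SLn_\ell}.\tag{11}$$

**Step 4: Backward martingales.** Let $(q^t,y^t)$ be the solution chosen in round $t$. Define the planned magnitude and the planned measure by
$$\tilde s_t=\frac{y^t_{a_t}(x_t)}{q^t_{a_t}(x_t)},\qquad\alpha_t=\frac1{|P_t|}\sum_{i\in P_t}\sum_ay^t_a(x_i)\,\delta_{\mathbf v(x_i,a)}.$$
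Note that $\int\mathbf v\,d\alpha_t=\mathbf m_t$.

The endpoints of the pools are random, so we first fix deterministic rounds $t_0\le t_1$ in the regime. Condition on the rounds before $t_0$. Consider the virtual run that opens a pool at $t_0$ and keeps this pool, and the estimates of round $t_0$, until $t_1$. It uses the same contexts and the same random seeds as the true run.

In this virtual run, let $\mathcal H_t$ be generated by the unordered multiset $\{x_{t_0},\dots,x_t\}$ and by the pairs $(x_i,a_i)$ for $t<i\le t_1$. These $\sigma$-fields increase as $t$ decreases. The solution $(q^t,y^t)$ is $\mathcal H_t$-measurable, and $(x_t,a_t)$ is $\mathcal H_{t-1}$-measurable.

Later actions depend on $x_{t_0},\dots,x_t$ only through their multiset, and do not depend on $a_t$. So, given $\mathcal H_t$, the context $x_t$ is a uniform element of the multiset, and $a_t\sim q^t(x_t)$. It follows that
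$$\mathbb E[\tilde s_t\delta_{\mathbf v_t}\mid\mathcal H_t]=\alpha_t,\qquad\mathbb E[\bar r_{t_0}(x_t,a_t)\mid\mathcal H_t]=\mathrm{val}_t.$$

Apply Lemma 1 and the Hoeffding–Azuma inequality in reversed time, with a union bound over $(t_0,t_1)$. On each maximal pool, the true run coincides with the corresponding virtual run. Summing over the at most $S$ maximal pools,
$$\sum_t\alpha_t\approx_{\varepsilon,S\Gamma}\sum_t\tilde s_t\delta_{\mathbf v_t},\qquad\sum_t\bar r_t(x_t,a_t)\ge\sum_t\mathrm{val}_t-C\sqrt{SLn_\ell}.\tag{12}$$

**Step 5: Forward martingales.** Both $\tilde s_t$ and $s(x_t,a_t)$ lie in the confidence interval of round $t$. Hence, with functions evaluated at $(x_t,a_t)$,
$$|\tilde s_t-s|\le\bar s_t-\underline s_t\le\varepsilon s+\frac{(\bar s_t-\underline s_t)^2}{4\varepsilon s}.$$
Since $\langle\theta,\mathbf v\rangle_+\le1$ and $\mathcal E/\varepsilon\le\Gamma$, Assumption 2 yields
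$$\sum_t\tilde s_t\delta_{\mathbf v_t}\approx_{\varepsilon,\Gamma}\sum_ts(x_t,a_t)\,\delta_{\mathbf v_t}.\tag{13}$$

Let $\pi_t(x)$ be the distribution that the strategy would use in round $t$ if $x_t=x$. The policy $\pi_t$ is determined by the past. Let $\bar\pi=n_\ell^{-1}\sum_t\pi_t$.

Given the past, both $s_t\delta_{\mathbf v_t}$ and $s(x_t,a_t)\delta_{\mathbf v_t}$ have mean $\mu_{\pi_t}$. Apply Lemma 1 to each sequence, and chain the second relation with (12) and (13):
$$\sum_ts_t\delta_{\mathbf v_t}\approx_{\varepsilon,\Gamma}n_\ell\,\mu_{\bar\pi},\qquad\sum_t\alpha_t\approx_{3\varepsilon,3S\Gamma}n_\ell\,\mu_{\bar\pi}.\tag{14}$$

For the rewards, the Cauchy–Schwarz inequality gives $\sum_t(\bar r_t-r)(x_t,a_t)\le\sqrt{\mathcal En_\ell}$. By the Hoeffding–Azuma inequality, $\sum_tr_t$ and $n_\ell\,r(\bar\pi)$ are both at least $\sum_tr(x_t,a_t)-C\sqrt{Ln_\ell}$. Combining these facts with (11) and (12), we get, for $C_2$ large enough,
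$$\min\Big\{r(\bar\pi),\ \frac1{n_\ell}\sum_tr_t\Big\}\ge\mathrm{OPT}-\rho_{\ell+1}+600\,\varepsilon.\tag{15}$$

**Step 6: From $(H_\ell)$ to $(H_{\ell+1})$.** Let $\ell<K$. By (14) and Lemma 2, there are $h,h':\mathcal Z\to[-6\varepsilon,6\varepsilon]$ such that
$$\Big\|n_\ell\!\int(1+h)\,\mathbf v\,d\mu_{\bar\pi}-\sum_t\mathbf m_t\Big\|\le9S\Gamma,\qquad\Big\|n_\ell\!\int(1+h')\,\mathbf v\,d\mu_{\bar\pi}-\sum_t\mathbf c_t\Big\|\le9S\Gamma.$$
Fix $\lambda\in[-2,2]$ and set
$$\eta=300\varepsilon\le1,\qquad\zeta=2(1+\eta)\lambda\,\frac{n_\ell}{n_{\ell+1}},\qquad h''=(1-\zeta)h+\zeta h'.$$
By (8), $|\zeta|\le24$. So $|h''|\le49\cdot6\varepsilon\le\eta$. By the definition of $\mathbf d_\ell$ and by (7),
$$n_\ell\int(1+h'')\,\mathbf v\,d\mu_{\bar\pi}\le\sum_t\mathbf m_t+\zeta\mathbf d_\ell+441\,S\Gamma\,\mathbf 1\le\sum_t\mathbf m_t+\zeta\mathbf d_\ell+\frac G2\mathbf 1.\tag{16}$$

Define a policy $\pi'$ as follows. Draw $a\sim\bar\pi(x)$ and keep it with probability $\big(1+h''(\mathbf v(x,a))\big)/(1+\eta)$. Otherwise, follow $\pi^0(x)$. This probability lies in $[0,1]$ and is at least $1-2\eta$. So (15) gives $r(\pi')\ge\mathrm{OPT}-\rho_{\ell+1}$.

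The mean cost of $\pi'$ is $(1+\eta)^{-1}\int(1+h'')\,\mathbf v\,d\mu_{\bar\pi}$. By (10) and (16),
$$\mathbf c(\pi')\le\mathbf B-\frac1{1+\eta}\,\frac{\mathbf d_{\ell-1}}{n_\ell}+2\lambda\,\frac{\mathbf d_\ell}{n_{\ell+1}}+\Big(\tau_\ell+\frac G{n_\ell}\Big)\mathbf 1.$$

Let $\pi''$ be the policy given by $(H_\ell)$ for the multiplier $1/(1+\eta)$. In the average $\pi=(\pi'+\pi'')/2$, the terms in $\mathbf d_{\ell-1}$ cancel:
$$\mathbf c(\pi)\le\mathbf B+\lambda\,\frac{\mathbf d_\ell}{n_{\ell+1}}+\Big(\tau_\ell+\frac G{2n_\ell}\Big)\mathbf 1.$$
By (8), $G/(2n_\ell)\le\tau_\ell$, and $2\tau_\ell=\tau_{\ell+1}$. Also $r(\pi)\ge\mathrm{OPT}-\rho_{\ell+1}$. This proves $(H_{\ell+1})$.

**Step 7: Conclusion.** Inequalities (10) and (15) now hold in every regime. The realized cost of regime $\ell$ is $\sum_t\mathbf m_t+\mathbf d_\ell$. Sum (10) over $\ell$ and use $n_\ell\tau_\ell\le2G$. The debts telescope:
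$$\sum_{t\le T}\mathbf c_t\le T\mathbf B+\mathbf d_K+\tfrac52KG\,\mathbf 1\le T\mathbf B+D\mathbf 1.$$
The last inequality uses $n_K=1$, which gives $\|\mathbf d_K\|\le2\le G/2$.

By (8), $\rho_{\ell+1}\le C\big(\ell\varepsilon+\sqrt{(SL+\mathcal E)2^\ell/T}\big)$. Therefore (15) gives
$$R_T\le\sum_\ell n_\ell\,\rho_{\ell+1}\le C\sum_\ell\Big(\ell\,2^{-\ell}\varepsilon T+2^{-\ell/2}\sqrt{(SL+\mathcal E)T}\Big)\le C\Big(\varepsilon T+\sqrt{(SL+\mathcal E)T}\Big).\qquad∎$$

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Large discrepancy yields shattered vectors

**Lemma 3.** *For every dictionary, $\mathrm{disc}_k\le C\ln^4(ek)\max_{n\le k}\kappa_n$. Consequently, $\Delta_T(\varepsilon)\le C\ln^4(eT)\,\Lambda_T(\varepsilon)$.*

*Proof.* The bound is nondecreasing in $k$, so it suffices to find signs for exactly $k$ vectors $\mathbf v_1,\dots,\mathbf v_k\in\mathcal V$. We move a fractional signing $\chi\in[-1,1]^k$ toward a vertex, starting from $\chi=0$.

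Let $w_i=1-|\chi_i|$ and draw independent uniform signs $\sigma_i$. Apply Lemma 1 to the weights $w_i(1+\sigma_i)/2$, with $T=k$, $\varepsilon=1/100$ and $\delta'=1/200$. Then apply Lemma 2. With probability at least $199/200$, there are numbers $|h_i|\le1/50$ such that
$$\Big\|\sum_i\frac{w_i}2(\sigma_i-h_i)\,\mathbf v_i\Big\|\le C\ln^3(ek)\max_{n\le k}\kappa_n.\tag{17}$$

Put $\chi'_i=\chi_i+w_i(\sigma_i-h_i)/2\in[-1,1]$. With the convention $\operatorname{sign}0=1$,
$$1-|\chi_i'|\le w_i^+:=w_i\big(1.01-\sigma_i\operatorname{sign}(\chi_i)/2\big).$$
Since $(\sqrt{0.51}+\sqrt{1.51})/2<0.98$, Markov's inequality gives $\sum_i\sqrt{w_i^+}\le0.99\sum_i\sqrt{w_i}$ with probability at least $1/99$. Some choice of signs thus satisfies both this inequality and (17).

After $C\ln(ek)$ such moves, $\sum_iw_i\le\sum_i\sqrt{w_i}\le1$. Rounding $\chi$ to the nearest signs then costs at most $1=\kappa_1$. This proves the first claim. The second follows because $\min\{1/\varepsilon,\sqrt{T/k}\}$ is nonincreasing in $k$. ∎

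### C.2 A context distribution with many rare contexts

Fix $1\le k\le T$ and put $m=\frac12\min\{\varepsilon^{-2},T/k\}\ge\frac12$. The contexts are $0,1,\dots,k$, with probabilities $\nu_i=m/T$ for $i\ge1$ and $\nu_0=1-km/T$.

Let $F_i$ be the number of arrivals of context $i$, and let $Q_i\le F_i$ be the number served. Write $Q=\sum_iQ_i$ and $z_i=Q_i-\nu_iQ$.

**Lemma 4.** *With probability at least $1/256$, every sequence of actions with $T-Q\le\varepsilon T/32$ satisfies $\sum_{i=1}^k(-z_i)_+\ge k\sqrt m/32$.*

*Proof.* For $i\ge1$, the binomial variable $F_i$ has mean $m$ and variance $\varsigma^2\in[m/2,m]$. Its fourth central moment is at most $3\varsigma^4+\varsigma^2\le7\varsigma^4$, since $\varsigma^2\ge1/4$. Hölder's inequality gives $\mathbb E|F_i-m|\ge\varsigma/\sqrt7$. Hence $\mathbb E(m-F_i)_+\ge\sqrt m/8$.

So $W=\sum_{i=1}^k(m-F_i)_+$ satisfies $\mathbb EW\ge k\sqrt m/8$ and $\mathbb EW^2\le k^2m$. By the Paley–Zygmund inequality, $W\ge k\sqrt m/16$ with probability at least $1/256$.

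Finally, $-z_i\ge m-F_i-m\varepsilon/32$ and $m\varepsilon\le\sqrt m$. Therefore $\sum_{i=1}^k(-z_i)_+\ge W-k\sqrt m/32$. ∎

### C.3 Proof of Theorem 2

Choose $k$ attaining $\Lambda_T(\varepsilon)$, and set $\mathbf w_0=\mathbf 0$.

- If $k\ge2$, take $\gamma$-shattered vectors $\mathbf v_1,\dots,\mathbf v_k\in\mathcal V$ with $k\gamma\ge\kappa_k/2$ and levels $u_i$. Put $\mathbf w_i=\mathbf v_i-u_i\mathbf 1$.
- If $k=1$, put $\mathbf w_1=-\mathbf 1$ and $\gamma=1$.

Use the distribution of Section C.2, and let $\bar{\mathbf w}=\sum_i\nu_i\mathbf w_i$. Serving context $i$ costs
$$\tfrac18(\mathbf w_i-\bar{\mathbf w})+B\mathbf 1.$$
This vector lies in $\mathcal V$, because $\mathbf w_i-\bar{\mathbf w}\in4\mathcal V$ and $B\le1/2$.

Always serving has mean cost $B\mathbf 1$. So $\mathrm{OPT}=1$ and $R_T=T-Q$. Any sequence of actions satisfies
$$\sum_t\mathbf c_t-TB\mathbf 1=\frac18\sum_{i=1}^kz_i\mathbf w_i-BR_T\mathbf 1.$$

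Suppose that the event of Lemma 4 holds and that $R_T\le\varepsilon T/32$. Then $\sup_j\sum_iz_iw_{i,j}\ge\gamma k\sqrt m/32$. This follows from (3) if $k\ge2$, and from $-z_1\ge\sqrt m/32$ if $k=1$. Since $\gamma k\sqrt m\ge\Lambda_T(\varepsilon)/(2\sqrt2)$, we obtain
$$O_T\ge c\,\Lambda_T(\varepsilon)-B\varepsilon T/32.$$
Lemma 3 concludes the proof. ∎

### C.4 Proof of Theorem 3

Let $k'$ attain $\Lambda_T(\varepsilon)$ for the dictionary $\mathcal V_{\mathcal G}$.

- If $k'\ge2$, put $k=k'-1$. Take profiles $y_0,\dots,y_k$ whose vectors in $\mathcal V_{\mathcal G}$ are $\gamma$-shattered, with $k'\gamma\ge\kappa_{k'}/2$.
- If $k'=1$, put $k=1$ and $\gamma=1$. Take two profiles $y_0,y_1$ separated by some group.

Use the distribution of Section C.2, give context $i$ the profile $y_i$, and let serving spend $1$. Always serving is exactly fair in expectation and respects the budget. The regret is thus $T-Q$, and
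$$U_T=\sup_{g\in\mathcal G}\Big|\sum_{i=0}^kz_i\,\mathbb 1\{y_i\in g\}\Big|\ge\gamma\sum_{i=1}^k|z_i|.$$
The inequality follows from (3) if $k'\ge2$, and from $z_0=-z_1$ if $k'=1$.

On the event of Lemma 4, a regret of at most $\varepsilon T/32$ therefore forces $U_T\ge\gamma k\sqrt m/32$. Since $k'/2\le k\le k'$, this is at least $c\,\Lambda_T(\varepsilon)$. Lemma 3 concludes the proof. ∎
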